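# RESTRICTED KUHN-TUCKER VECTORS FROM A MINIMAL SET OF CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Take a feasible convex program over a polyhedral set, with data finite on an open convex neighborhood of that set and with faithfully convex implicit equality constraints. Wolkowicz showed that such a program has Kuhn-Tucker multipliers once the Lagrangian is restricted to any one of six regularizing sets. No constraint qualification is needed, and the infimum need not be attained. We give a short, self-contained proof of this theorem which uses neither a separation theorem nor Farkas' lemma. As many constraints as possible are moved into the Lagrangian, and a reflection through a feasible point shows that none is left over.

## I. INTRODUCTION

Our subject is the convex program

$$\mu=\inf\{p(x): g^k(x)\le 0,\ k\in P=\{1,\dots,m\},\ x\in\Omega\} \tag{P}$$

Here $\Omega$ is a convex subset of an open convex set $U\subset R^n$, and $p,g^k:U\to R$ are convex.

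When Slater's condition fails, (P) may have no Kuhn-Tucker vector. Optimality can still be characterized by treating separately the constraints that vanish on the whole feasible set; see, e.g., [1,4]. Suppose that (P) is feasible, that these constraints are faithfully convex, and that $\Omega$ is polyhedral. Wolkowicz [12, Theorem 2] gave six sets $G$ for which

$$\mu=\inf\Big\{p(x)+\sum_{k\in P}\lambda_kg^k(x): x\in\Omega\cap G\Big\} \tag{1}$$

holds with some $\lambda_k\ge0$.

The proof in [12] verifies a generalized Slater condition and then quotes a multiplier theorem from [5]. The difficulty lies in that theorem, which allows affine constraints to have no strictly feasible point. Its classical form is [10, Theorem 28.2]. This is derived from a theorem of the alternative [10, Theorem 21.2], which in turn rests on a special theorem for separating a convex set from a polyhedron [10, Theorem 20.2]. Polyhedral separation also underlies the treatment in [3]. There are elementary proofs of the Karush-Kuhn-Tucker theorem, e.g., [6], and of Farkas' lemma, e.g., [2,7]. These require differentiable data and a minimizer, or linear data, and so do not give (1).

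We replace this chain of results by one minimality argument, Lemma 1 below. It treats affine and nonlinear constraints together and finds the multipliers as infima of ratios. From analysis it needs only that a convex function is continuous on $U$, and that a continuous function has a minimum on a polytope. The six sets are nested after intersection with $\Omega$, so one application of the lemma covers them all.

Several ingredients have earlier sources. Conforti, Di Summa and Zambelli [7] proved Farkas' lemma by passing to a minimally infeasible linear system. The ratio argument in Step 1 of Lemma 1 is the familiar one-dimensional step of the Hahn-Banach theorem. The equalizing argument in Step 2 is the one in Loomis' proof of the minimax theorem [8]. Accounts of both [7] and [8] are in von Stengel [11]. The treatment of the function $h$ and the averaged point in Lemma 2 are taken from [12]. Our contribution is to combine minimality and equalization with a reflection, and so dispense with separation. We do not know of an earlier proof along these lines.

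## II. PRELIMINARIES

Write $g=(g^k)_{k\in P}$ and $\lambda g=\sum_{k\in P}\lambda_kg^k$. Throughout, the *feasible set*

$$F=\{x\in\Omega: g(x)\le0\}$$

is nonempty, and $\hat x$ is any fixed point of it. The value $\mu=-\infty$ is allowed. The *implicit equality constraints* are indexed by

$$P^==\{k\in P: g^k\equiv0\text{ on }F\}$$

A convex function $\phi:U\to R$ is *faithfully convex* [9] if, whenever it is affine on a nondegenerate segment in $U$, it is affine on $U\cap\ell$, where $\ell$ is the line through that segment.

For a convex function $\phi$, the cones of *directions of constancy* and of *affine directions* at $\hat x$ are

$$D^=_\phi=\{d: t\mapsto\phi(\hat x+td)\text{ is constant on }[0,\bar t\,]\text{ for some }\bar t>0\}$$

$$D^a_\phi=\{d: t\mapsto\phi(\hat x+td)\text{ is affine on }[0,\bar t\,]\text{ for some }\bar t>0\}$$

Fix weights $\alpha_k\ge0$, $k\in P^=$, with $\alpha_k>0$ whenever $g^k$ is not affine on $U$. Put

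$$f=\max_{k\in P^=}g^k,\qquad h=\sum_{k\in P^=}\alpha_kg^k$$

The *regularizing sets* of [12] are

$$\begin{aligned}
G_1&=\{x\in U: g^k(x)=0,\ k\in P^=\} &\qquad G_2&=\hat x+D^=_f\\
G_3&=\hat x+\bigcap_{k\in P^=}D^=_{g^k} & G_4&=\hat x+D^=_h\\
G_5&=\hat x+\bigcap_{k\in P^=}D^a_{g^k} & G_6&=\hat x+D^a_h
\end{aligned}$$

If $P^=$ is empty, we take $f=h=0$ and let the intersections be $R^n$.

## III. RESTRICTED KUHN-TUCKER VECTORS

The first lemma produces the multipliers. The second compares the six sets.

**LEMMA 1** Let $p,g^1,\dots,g^r$ be convex on $U$, let $L$ be an affine subspace, and put $A=U\cap L$. Let $\hat x$ be a point of

$$S=\{x\in A: g^k(x)\le0,\ k=1,\dots,r\}$$

Assume that each $g^k$ which vanishes identically on $S$ is affine on $U\cap\ell$ for every line $\ell\subset L$ through $\hat x$. If $\mu\in R$ and $p\ge\mu$ on $S$, then there are $\lambda_1,\dots,\lambda_r\ge0$ with

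$$p+\sum_{k=1}^r\lambda_kg^k\ge\mu\quad\text{on }A$$

PROOF. For $I\subset\{1,\dots,r\}$ let $S_I=\{x\in A: g^k(x)\le0,\ k\in I\}$. Choose a minimal set $I$ for which there are $\lambda_1,\dots,\lambda_r\ge0$ such that

$$q:=p-\mu+\sum_{k=1}^r\lambda_kg^k\ge0\quad\text{on }S_I \tag{2}$$

This is possible because the full index set qualifies, with $\lambda=0$. Fix such a function $q$, and note that it is convex. If $I$ is empty we are done, so suppose it is not.

*Step 1: every $g^k$, $k\in I$, vanishes on $S_I$.* Otherwise, for some $k\in I$, the set $N=\{x\in S_I: g^k(x)<0\}$ is nonempty. Put

$$\beta=\inf_{x\in N}\frac{q(x)}{-g^k(x)}\ \ge0$$

Then $q+\beta g^k\ge0$ on $S_I$. Any other point $y$ of $S_{I\setminus\{k\}}$ has $b=g^k(y)>0$. For $x\in N$ and $a=-g^k(x)$, the point $(bx+ay)/(a+b)$ lies in $S_I$ by convexity. So (2) and the convexity of $q$ give

$$q(y)+b\,\frac{q(x)}{a}\ge0$$

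Taking the infimum over $x\in N$, we get $q(y)+\beta g^k(y)\ge0$. Thus $q+\beta g^k\ge0$ on $S_{I\setminus\{k\}}$, contrary to the minimality of $I$.

*Step 2: at some point of $A$, every $g^k$, $k\in I$, is negative.* By minimality, for each $k\in I$ there is $y^k\in S_{I\setminus\{k\}}$ with $q(y^k)<0$. Let $y$ minimize $\max_{i\in I}g^i$ over the convex hull of the points $y^k$, and let $v$ be the minimum value. Since $q(y)<0$, we have $y\notin S_I$, and so $v>0$.

Suppose that $g^k(y)<v$ for some $k\in I$. At $(1-t)y+ty^k$, with $t>0$ small, we still have $g^k<v$, while $g^i\le(1-t)v<v$ for every other $i\in I$. This contradicts the choice of $y$. Hence

$$g^k(y)=v>0\quad\text{for all }k\in I$$

Now reflect through $\hat x$. For small $t>0$, the point $z=\hat x-t(y-\hat x)$ lies in $A$. By Step 1, each $g^k$, $k\in I$, vanishes on $S\subset S_I$. It is therefore zero at $\hat x$ and affine along the line through $\hat x$ and $y$, so that

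$$g^k(z)=-tv<0\quad\text{for all }k\in I$$

In particular $z\in S_I$, and this contradicts Step 1. ∎

**LEMMA 2** Let $g^k$ be faithfully convex for all $k\in P^=$. Then $G_3,\dots,G_6$ are affine subspaces, and

$$G_3\subset G_4\subset G_5=G_6 \tag{3}$$

$$F\subset\Omega\cap G_1=\Omega\cap G_2=\Omega\cap G_3 \tag{4}$$

PROOF. If a sum of convex functions is affine on a segment, then each summand is also concave there, hence affine. By the choice of the weights, $h$ is therefore affine on a segment if and only if every $g^k$, $k\in P^=$, is. So $h$ is faithfully convex and $G_5=G_6$. The inclusions $G_3\subset G_4\subset G_6$ are immediate from the definitions. This proves (3).

Let $\phi$ be $h$ or one of the $g^k$, $k\in P^=$, so that $\phi(\hat x)=0$. Among the vectors $d$ with $\hat x\pm d\in U$, consider the sets

$$\{d:\phi(\hat x+d)+\phi(\hat x-d)\le0\}\qquad\text{and}\qquad\{d:\phi(\hat x\pm d)\le0\}$$

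Each is convex, symmetric and contains $0$, so its positive multiples fill a subspace. By convexity, the first condition says that $\phi$ is affine on $[\hat x-d,\hat x+d]$, and the second that $\phi$ is zero there. By faithful convexity, the two subspaces are $D^a_\phi$ and $D^=_\phi$. Hence $G_3,\dots,G_6$ are affine subspaces.

For (4), the definitions give $F\subset G_1$ and $G_3\subset G_2$, and faithful convexity gives $\Omega\cap G_3\subset G_1$. It remains to show that any $x\in\Omega\cap(G_1\cup G_2)$ lies in $G_3$. For all small $s>0$, the point $w=\hat x+s(x-\hat x)$ lies in $\Omega$ and has $g^k(w)\le0$, $k\in P^=$. By averaging feasible points, choose $\bar x\in F$ with $g^k(\bar x)<0$ for all $k\in P\setminus P^=$. Then $(1-t)\bar x+tw\in F$ for small $t>0$, and so

$$0=g^k\big((1-t)\bar x+tw\big)\le t\,g^k(w)\le0,\qquad k\in P^=$$

Thus $g^k(w)=0$ for all $k\in P^=$ and all small $s>0$, i.e., $x\in G_3$. ∎

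We can now prove Wolkowicz's theorem.

**THEOREM 1** [12, Theorem 2] Let (P) be feasible, let $\Omega$ be polyhedral, and let $g^k$ be faithfully convex for all $k\in P^=$. Then there is a vector $\lambda\ge0$ such that, for each $G\in\{G_1,\dots,G_6\}$, the set $\Omega\cap G$ is convex and

$$\mu=\inf\{p(x)+\lambda g(x): x\in\Omega\cap G\} \tag{5}$$

For any such $G$ and any $\lambda\ge0$ satisfying (5), a point $x^*\in F$ is optimal for (P) if and only if it attains the infimum in (5) and

$$\lambda g(x^*)=0 \tag{6}$$

If $g^k\equiv0$ on $\Omega\cap G$, then $\lambda_k$ may be changed arbitrarily without affecting (5) or (6).

PROOF. By Lemma 2, $\Omega\cap G$ is convex and

$$F\subset\Omega\cap G\subset\Omega\cap G_5 \tag{7}$$

Since $\lambda g\le0$ on $F$, the infimum in (5) is at most $\mu$ for every $\lambda\ge0$. This settles (5) when $\mu=-\infty$.

Let $\mu$ be finite. Write $\Omega=\{x: g^k(x)\le0,\ k=m+1,\dots,r\}$ with affine functions $g^k$, and take $L=G_5$ in Lemma 1. Then $S=F$ by (7). A constraint that vanishes on $F$ is either one of the added affine functions or has its index in $P^=$. In the latter case it is affine on $U\cap\ell$ for each line $\ell\subset G_5$ through $\hat x$, by the definition of $G_5$ and faithful convexity. So Lemma 1 provides $\lambda_1,\dots,\lambda_r\ge0$ with

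$$p+\sum_{k=1}^r\lambda_kg^k\ge\mu\quad\text{on }U\cap G_5$$

On $\Omega$, the terms with $k>m$ are nonpositive and can be dropped. By (7), the vector $\lambda=(\lambda_1,\dots,\lambda_m)$ satisfies (5) for all six sets.

Finally, if $\lambda\ge0$ satisfies (5) and $x^*\in F$, then

$$\mu\le p(x^*)+\lambda g(x^*)\le p(x^*)$$

The point $x^*$ is optimal exactly when both inequalities are equalities, which is the stated characterization. The last assertion holds because $x^*\in\Omega\cap G$ and the term $\lambda_kg^k$ is zero on that set. ∎

REMARK 1. In [12], all six sets are called convex, and the proof uses $G_1=G_2=G_3$. For $\Omega=R^n$ this agrees with Lemma 2. For other $\Omega$, the sets $G_1$ and $G_2$ can be nonconvex and different from $G_3$; see Example 1. Only $\Omega\cap G$ enters (5), so by (4) the optimality conditions of [12] stand unchanged.

REMARK 2. The multipliers are shadow prices in the sense of [12, Theorem 3], by the argument given there. Let $\mu$ be finite, let $\lambda\ge0$ satisfy (5), and put

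$$\mu(\varepsilon)=\inf\{p(x): g(x)\le\varepsilon,\ x\in\Omega\}$$

If $x\in\Omega\cap G$ and $g(x)\le\varepsilon$, then $p(x)+\lambda\varepsilon\ge\mu$. Hence $\mu(\varepsilon)+\lambda\varepsilon\ge\mu$ for every $\varepsilon$ such that $\mu(\varepsilon)$ is unchanged when $\Omega$ is replaced by $\Omega\cap G$.

## IV. EXAMPLES

Both examples have $U=R^2$. The first shows why the intersections with $\Omega$ are needed in (4).

EXAMPLE 1. Let $\Omega=\{x: x_1\ge1\}$, with the single constraint $g^1(x)=x_1^2+x_2^2-1$. Then $F=G_3=\{(1,0)\}$, while $G_1$ is the unit circle.

Next let $\Omega$ be the nonnegative quadrant, with $g^1(x)=x_1$ and $g^2(x)=x_2$. Then $F=G_3=\{0\}$, while $G_2$ is the boundary of the nonpositive quadrant.

The second example shows where the regularizing set enters the proof.

EXAMPLE 2. As in [12, Example 2], take $\Omega=R^2$ and

$$p(x)=x_2,\qquad g^1(x)=x_1^2+x_2^2-1,\qquad g^2(x)=1-x_1$$

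Then $F=\{(1,0)\}$ and $\mu=0$. Try the argument of Lemma 1 with $L=R^2$. For any $\lambda\ge0$ and all small $s>0$, the function $p+\lambda g$ is negative both at $(1,-s)\in S_{\{2\}}$ and at $(\cos s,-\sin s)\in S_{\{1\}}$. So $I=\{1,2\}$ is minimal, and there is no unrestricted Kuhn-Tucker vector. Step 1 and the equalization in Step 2 remain valid. Only the reflection fails, because $g^1$ is affine on no line. In general, restricting the Lagrangian to $G_5$ removes the directions along which this last step could fail.
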